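\documentclass{article}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newcommand{\iu}{\mathrm{i}\mkern1mu}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\rh}{\widehat{\mathbf{r}}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\cY}{\mathcal{Y}}

\title{Tensor cluster expansion from a single multi-ACE channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Jeffries, Martinez, and Zarkadoula that every $m$-body tensor cluster expansion (TCE) feature on a fixed lattice is a linear combination of invariant multi-ACE (MACE) features of correlation order $m-1$. We record the shell and species of each neighbor in the length of a vector, and take one MACE channel to be the multipole moments of these vectors. A cluster is then recognized by a single complex number, which Legendre polynomials isolate. The proof needs no auxiliary product basis and no tensor decomposition, and it applies to the unmodified MACE layer at every body order. It also shows that one channel serves all clusters of three or more sites.
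\end{abstract}

\section{Introduction}

Atomistic models of alloys commonly rest on one of two many-body expansions. The cluster expansion \cite{sanchez} describes how species are arranged on a fixed lattice. The atomic cluster expansion (ACE) \cite{drautz,dusson} describes atoms at arbitrary positions, and it underlies the multi-ACE (MACE) family of machine learning interatomic potentials \cite{mace}. MACE gains efficiency by restricting the products it forms: each factor of an ACE product has its own radial and chemical index, whereas all factors of a MACE product come from the same channel.

Jeffries, Martinez, and Zarkadoula \cite{jmz} recently linked the two settings. Their main theorem places the cluster counts of the tensor cluster expansion (TCE) in the span of invariant MACE features, which motivates the use of these counts for selecting training data. Their proof interpolates every edge between neighbors with its own polynomial, expands the product of these polynomials in spherical harmonics, and arrives at ACE-type products with a separate channel in each factor. It then converts these products to MACE features by decomposing a symmetric tensor into rank-one terms \cite{comon}.

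However, the passage from ACE products to MACE products is delicate. Darby et al.\ \cite{darby} used the same decomposition to argue that shared-channel features are complete, and a recent erratum restricts their proof to correlation order at most three. Hordan et al.\ \cite{hordan} obtain quantitative expressivity results for MACE, but they first modify the model so that each factor has its own channel mixing.

In this work, we prove the theorem of Ref.~\cite{jmz} inside one channel, so that no conversion is needed. Beyond the definition of the MACE couplings, we use only the addition theorem and the generating function of the Legendre polynomials.

\section{Theory}

We fix a finite or periodic set of lattice sites in $\mathbb{R}^3$ and a finite set of species. In the periodic case, images count as distinct neighbors, and sums over the root site $i$ run over one cell. An occupation assigns a species $\sigma_j$ to each site $j$. Let $r_{ij}$ and $\rh_{ij}$ be the distance and direction from $i$ to $j$, and let $0<d_1<d_2<\cdots$ be the shell distances. The adjacency and occupation tensors are the indicators:
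\begin{equation}
    A_{ij}^{(a)}=\mathbf{1}[r_{ij}=d_a],\qquad X_{j\alpha}=\mathbf{1}[\sigma_j=\alpha].
\end{equation}
An $m$-body cluster is specified by a shell label $\ell=(\ell_{rs})_{1\le r<s\le m}$ and species $\ba=(\alpha_1,\ldots,\alpha_m)$. Its count at the root $i_1=i$, and the resulting TCE feature, are \cite{jmz}:
\begin{equation}\label{eq:tce}
    \Phi_i=\sum_{i_2,\ldots,i_m}\ \prod_{r<s}A_{i_ri_s}^{(\ell_{rs})}\prod_{r=1}^m X_{i_r\alpha_r},
    \qquad N_{\ba}^{\ell}=\sum_i\Phi_i.
\end{equation}
The symmetrized feature $N_{\ba}^{[\ell]}$ accepts any label in the orbit $[\ell]$ of $\ell$ under permutations of the vertices. A tuple of sites has at most one label, so:
\begin{equation}\label{eq:sym}
    N_{\ba}^{[\ell]}=\sum_{\ell'\in[\ell]}N_{\ba}^{\ell'}.
\end{equation}
Grouping several distances into one shell likewise produces only finite sums of the features in Eq.~\eqref{eq:tce}.

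Let $\mathcal{N}(i)$ be the set of neighbors of $i$ within a fixed cutoff that contains the shells in use. The invariant part of the first MACE layer, at correlation order $\nu$, is \cite{mace}:
\begin{align}
    \mathcal{A}_{i,k'l\mu}&=\sum_{j\in\mathcal{N}(i)}R_{k'l}(r_{ij})\,W_{k'\sigma_j}\,Y_l^\mu(\rh_{ij}),\label{eq:A}\\
    B_{i,\eta k}&=\sum_{\mu_1,\ldots,\mu_\nu}\mathcal{C}_{\eta,\mu_1\cdots\mu_\nu}\prod_{\xi=1}^{\nu}\Big(\sum_{k'}w_{kk'l_\xi}\,\mathcal{A}_{i,k'l_\xi\mu_\xi}\Big),\label{eq:B}\\
    M_{i,k}&=\sum_\eta W'_{\sigma_ik\eta}\,B_{i,\eta k}.\label{eq:M}
\end{align}
Here $Y_l^\mu$ are the real orthonormal spherical harmonics, and $\eta$ specifies the degrees $(l_1,\ldots,l_\nu)$ together with a way of coupling them to a scalar. For given degrees, the generalized Clebsch--Gordan arrays $\mathcal{C}_\eta$ span the rotation-invariant tensors. We call $k'$ a primitive channel and $k$ a product channel. The messages $M_{i,k}$ pass through a linear update and a linear readout, and are summed over sites. As in Ref.~\cite{jmz}, we are free to choose the weights $W,w,W'$ and the values of the radial functions $R$ at the shell distances.

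\section{Methods}

We use two textbook facts about the solid harmonics $\cY_l^\mu(\bx)=|\bx|^lY_l^\mu(\bx/|\bx|)$.

First, the $\cY_l^\mu$ form a basis of the harmonic polynomials on $\mathbb{R}^3$. A polynomial $H(\bx_1,\ldots,\bx_\nu)$ that is harmonic in each argument is therefore a unique finite combination of products $\prod_\xi\cY_{l_\xi}^{\mu_\xi}(\bx_\xi)$. If $H$ is also rotation-invariant, then so is its coefficient tensor for each choice of degrees. Hence $H$ is a finite combination of the kernels:
\begin{equation}\label{eq:K}
    \mathcal{K}_\eta(\bx_1,\ldots,\bx_\nu)=\sum_{\mu_1,\ldots,\mu_\nu}\mathcal{C}_{\eta,\mu_1\cdots\mu_\nu}\prod_{\xi=1}^\nu\cY_{l_\xi}^{\mu_\xi}(\bx_\xi).
\end{equation}

Second, let $P_n$ be the Legendre polynomials, and let $\theta$ be the angle between $\bu,\bv\in\mathbb{R}^3$. The addition theorem \cite[Sec.~3.6]{jackson} reads:
\begin{equation}\label{eq:Z}
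    Z_n(\bu,\bv):=|\bu|^n|\bv|^nP_n(\cos\theta)=\frac{4\pi}{2n+1}\sum_\mu\cY_n^\mu(\bu)\,\cY_n^\mu(\bv),
\end{equation}
so $Z_n$ is an $\mathrm{O}(3)$-invariant polynomial that is harmonic in each argument, with $Z_0=1$. It depends only on the number $z=\bu\cdot\bv+\iu|\bu\times\bv|=|\bu||\bv|e^{\iu\theta}$ in the closed upper half-plane, and we also write it as $Z_n(z)$. The generating function $\sum_nP_n(\cos\theta)s^n=(1-2s\cos\theta+s^2)^{-1/2}$ \cite[Sec.~3.3]{jackson} becomes:
\begin{equation}\label{eq:gen}
    \sum_{n\ge0}Z_n(z)\,s^n=(1-sz)^{-1/2}(1-s\bar z)^{-1/2}.
\end{equation}
This holds for all complex $s$ with $|sz|<1$, since the right side is analytic there.

\section{Results}

\begin{theorem}
For every $m\ge2$, $\ell$, and $\ba$, there is a MACE layer, Eqs.~\eqref{eq:A}--\eqref{eq:M}, with correlation order $\nu=m-1$, a finite angular cutoff, finitely many primitive channels, and one product channel $k$, such that
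\begin{equation}
    M_{i,k}=\Phi_i\qquad\text{for every site $i$ and every occupation.}
\end{equation}
One choice of $R$, $W$, and $w$ serves all clusters with $m\ge3$.
\end{theorem}

Summing over sites and applying Eq.~\eqref{eq:sym} gives the spanning relation of Ref.~\cite{jmz}:
\begin{equation}\label{eq:span}
    N_{\ba}^{\ell},\ N_{\ba}^{[\ell]}\ \in\ \operatorname{span}\{\text{invariant MACE features of correlation order }m-1\}.
\end{equation}
Any TCE Hamiltonian, i.e.\ any finite combination $\sum_fJ_fN_f$ of these features, follows as well. We give each count its own product channel, take the update to be the identity with no residual term, and use the $J_f$ as readout weights. The proof is outlined in Sec.~\ref{sec:outline} and given in full in Sec.~\ref{sec:proof}.

\section{Discussion}

Our proof keeps the setup of Ref.~\cite{jmz}: the rooted count, the primitive channels that indicate shell and species, the recovery of distances from angles at the root, and the use of $W'$ to select the root species. It replaces the edgewise polynomials by one interpolation in one variable. The interpolant is harmonic from the outset, and all of its arguments come from the same channel. As a result, the ACE-type products, the rank-one decomposition, and the recombination of auxiliary channels all drop out.

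Removing the decomposition also matters for correctness, because a general ACE product cannot be converted in that way at $\nu=4$. Let $\mathbf{a},\mathbf{b}\in\mathbb{R}^3$ be the $l=1$ features of two primitive channels. Then $|\mathbf{a}|^2|\mathbf{b}|^2$ is an ACE product with degrees $(1,1,1,1)$. A MACE feature with these degrees, built from these channels, is a multiple of $|\lambda\mathbf{a}+\lambda'\mathbf{b}|^4$. Its part of bidegree $(2,2)$ is always proportional to:
\begin{equation}
    |\mathbf{a}|^2|\mathbf{b}|^2+2(\mathbf{a}\cdot\mathbf{b})^2,
\end{equation}
so no combination of such features equals $|\mathbf{a}|^2|\mathbf{b}|^2$ as a polynomial. In view of the erratum to Ref.~\cite{darby}, we claim no novelty for this obstruction. It means that the conversion in Sec.~A.2 of Ref.~\cite{jmz} needs a further argument when $m\ge5$, although it has no bearing on the clusters with $m\le4$ used in the calculations there. Our proof shows that the theorem itself holds for every $m$.

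Several of our ingredients have precedents. Bart\'ok et al.\ \cite{bartok} absorb the radial coordinate into a harmonic expansion, in their case on the three-sphere. Hordan et al.\ \cite{hordan} recognize configurations by interpolating on finitely many Gram matrices. Proving linear independence by approaching a singularity is a classical device, familiar from the potentials of point charges. Labeling by primes and separating finitely many objects with a generic parameter are also standard.

The main limitation is shared with the original statement: the theorem guarantees a finite angular cutoff but does not bound it. Here the angular degrees also carry the shell and species information, so we expect the cutoff to be large, and the weights grow exponentially with the degree. The result concerns what the architecture can represent on a lattice. It makes no claim about a particular trained model or about completeness off the lattice.

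\section{Conclusions}

We have proved that TCE features of every body order lie in the span of invariant MACE features, with one layer and correlation order $m-1$. Once shells and species are stored as lengths, the multipole moments of the neighbors contain every count of clusters with three or more sites, and Legendre polynomials extract these counts.

\appendix
\section{Appendix}

\subsection{Outline of proof}\label{sec:outline}

Replace each neighbor by a vector with the same direction, whose length is a prime that names its shell and species. One product channel can then sum, over all tuples of neighbors, any invariant polynomial that is harmonic in each argument. The polynomials $Z_n(\bx_\nu,\,t_1\bx_1+\cdots+t_{\nu-1}\bx_{\nu-1})$ are of this kind, and they depend on the tuple through one complex number $z$. For generic $t$, the value of $z$ identifies the cluster. Only finitely many values occur, and Eq.~\eqref{eq:gen} has different singularities for each, so a finite combination of the $Z_n$ selects the desired one.

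\subsection{Full proof}\label{sec:proof}

Write $\Phi_i=X_{i\alpha_1}\Psi_i$. Here $\Psi_i$ counts the tuples $(j_1,\ldots,j_\nu)\in\mathcal{N}(i)^\nu$ that \emph{match} the cluster, meaning that they have the prescribed species and the prescribed distances to $i$ and to each other. It suffices to write $\Psi_i$ as a finite sum $\sum_\eta c_\eta B_{i,\eta k}$ with constant coefficients, since we can then set $W'_{\sigma k\eta}=\delta_{\sigma\alpha_1}c_\eta$.

Index the primitive channels by a shell and a species, with $R_{(a,\sigma)l}(d_b)=\delta_{ab}$ and $W_{(a,\sigma)\beta}=\delta_{\sigma\beta}$. For $m=2$, we have $\Psi_i=\sqrt{4\pi}\,\mathcal{A}_{i,(\ell_{12},\alpha_2)00}$, and we let $w$ select this channel. From now on, $\nu\ge2$.

\textbf{Step 1: the channel.}
Assign distinct primes $p_{a\sigma}$ to the primitive channels, and set:
\begin{equation}
    w_{k(a,\sigma)l}=(p_{a\sigma})^l,\qquad
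    \bx_{ij}=p_{a\sigma_j}\,\rh_{ij}\quad\text{when }r_{ij}=d_a.
\end{equation}
Each factor in Eq.~\eqref{eq:B} is now a multipole moment $\sum_j\cY_l^\mu(\bx_{ij})$, so $B_{i,\eta k}=\sum_{j_1,\ldots,j_\nu}\mathcal{K}_\eta(\bx_{ij_1},\ldots,\bx_{ij_\nu})$. By the expansion in the kernels of Eq.~\eqref{eq:K}:
\begin{equation}\label{eq:H}
    \sum_{j_1,\ldots,j_\nu\in\mathcal{N}(i)}H(\bx_{ij_1},\ldots,\bx_{ij_\nu})\ \in\ \operatorname{span}_\eta\{B_{i,\eta k}\}
\end{equation}
for every rotation-invariant polynomial $H$ that is harmonic in each argument, with coefficients that depend only on $H$.

\textbf{Step 2: one number identifies the cluster.}
Let $T$ be the finite set of tuples $x=(\bx_1,\ldots,\bx_\nu)$ that occur in Eq.~\eqref{eq:H}, over all roots and occupations, including those with repeated neighbors. If no tuple ever matches, then $\Psi_i=0$ and we are done. Otherwise, fix a matching tuple $e=(\be_1,\ldots,\be_\nu)\in T$. The lengths in a tuple record its species and its distances to the root. Given these, the angles determine the remaining distances, and conversely. Thus, a tuple matches exactly when it has the same Gram matrix as $e$. Renumbering the non-root vertices does not change $\Psi_i$, so we may assume that $|\be_\nu|$ is a most frequent length in $e$.

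For $t\in\mathbb{R}^{\nu-1}$, define:
\begin{equation}
    \bv(x)=\sum_{\xi<\nu}t_\xi\bx_\xi,\qquad z(x)=\bx_\nu\cdot\bv(x)+\iu\,|\bx_\nu\times\bv(x)|.
\end{equation}
The number $z(x)$ is determined by $\operatorname{Re}z(x)=\bx_\nu\cdot\bv(x)$ and $|z(x)|^2=|\bx_\nu|^2|\bv(x)|^2$, which are polynomials in $t$. Finitely many nonzero polynomials have a common non-root. We can therefore fix $t$ so that, for $x\in T$, the equality $z(x)=z(e)$ holds exactly when these polynomials have the same coefficients for $x$ as for $e$:
\begin{equation}\label{eq:gram}
    \bx_\nu\cdot\bx_\xi=\be_\nu\cdot\be_\xi,\qquad
    |\bx_\nu|^2\,\bx_\xi\cdot\bx_\zeta=|\be_\nu|^2\,\be_\xi\cdot\be_\zeta
    \qquad(\xi,\zeta<\nu).
\end{equation}
If $|\bx_\nu|=|\be_\nu|$, then Eq.~\eqref{eq:gram} says that the Gram matrices agree. If Eq.~\eqref{eq:gram} holds with $|\bx_\nu|\ne|\be_\nu|$, then $|\bx_\nu||\bx_\xi|=|\be_\nu||\be_\xi|$ and primality give $|\be_\xi|=|\bx_\nu|$ for all $\xi<\nu$. By our numbering, this is possible only if $\nu=2$ and $|\be_1|\ne|\be_2|$. For such a cluster, Eq.~\eqref{eq:gram} says that either $(\bx_1,\bx_2)$ or $(\bx_2,\bx_1)$ matches, and they cannot both match. Hence:
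\begin{equation}\label{eq:count}
    \#\big\{(j_1,\ldots,j_\nu):z(\bx_{ij_1},\ldots,\bx_{ij_\nu})=z(e)\big\}=\kappa\,\Psi_i,
\end{equation}
where $\kappa=2$ for such a cluster and $\kappa=1$ for all others.

\textbf{Step 3: Legendre polynomials isolate that number.}
We claim that $Z_0,Z_1,\ldots$ span all real functions on the finite set $z(T)$. If they do not, there are a nonempty set $S\subseteq z(T)$ and nonzero reals $b_z$ with $\sum_{z\in S}b_zZ_n(z)=0$ for all $n$. Let $z_*\in S$ have the largest modulus. Since $Z_0=1$, the set $S$ has at least two elements, so $z_*\ne0$. By Eq.~\eqref{eq:gen}:
\begin{equation}
    \sum_{z\in S}b_z\,(1-sz)^{-1/2}(1-s\bar z)^{-1/2}=0\qquad\text{for }|s|<1/|z_*|.
\end{equation}
As $s\to1/z_*$ inside this disc, the term of $z_*$ is unbounded. Every other term stays bounded, because distinct points of the closed upper half-plane are never conjugate. This contradiction proves the claim.

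Some finite sum $\sum_{n\le L}\gamma_nZ_n$ is therefore $1/\kappa$ at $z(e)$ and $0$ on the rest of $z(T)$. Set:
\begin{equation}
    H(x)=\sum_{n\le L}\gamma_n\,Z_n\big(\bx_\nu,\bv(x)\big).
\end{equation}
This polynomial is $\mathrm{O}(3)$-invariant. It is harmonic in $\bx_\nu$, which does not appear in $\bv(x)$, and in every other $\bx_\xi$, since the chain rule gives $\Delta_{\bx_\xi}=t_\xi^2\Delta_{\bv}$. By Eq.~\eqref{eq:count}, its sum over the tuples of neighbors of $i$ is $\Psi_i$. Eq.~\eqref{eq:H} now gives $\Psi_i=\sum_\eta c_\eta B_{i,\eta k}$, with angular degrees at most $L$. The choices of $R$, $W$, and $w$ did not depend on the cluster. \qed

\subsection{Three-body example}

The following small case illustrates the theorem and is not part of the proof. Let the lattice be one equilateral triangle, with two species assigned the primes $2$ and $3$. If the two neighbors of the root carry the primes $p$ and $q$, then the order-two features of the product channel are, up to normalization:
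\begin{equation}
    B_n=p^{2n}+q^{2n}+2(pq)^nP_n(1/2).
\end{equation}
For $(p,q)=(2,2)$, $(2,3)$, and $(3,3)$, the triple $(B_0,B_1,B_2)$ equals $(4,12,28)$, $(4,19,88)$, and $(4,27,567/4)$, respectively. The combination $(189B_0-91B_1+12B_2)/83$ takes the values $0$, $1$, and $0$, so it counts the triangle whose two non-root sites have different species.

\end{document}
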